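\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Log-unimodality for free positive multiplicative L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all free positive multiplicative L\'evy processes that are log-unimodal at all times for every multiplicatively symmetric log-unimodal initial law. They are exactly those whose L\'evy measure becomes symmetric and unimodal under the map $x\mapsto (x-1)/(x+1)$. For processes started at $1$ we need no symmetry: they are log-unimodal at all times if the transformed L\'evy measure is that of a selfdecomposable law, and at large times if the jumps are bounded. We also show that the free multiplicative convolution of two multiplicatively symmetric log-unimodal laws need not be log-unimodal. This answers a question of Hasebe, Ueda and Wang.
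\end{abstract}

\section{Introduction}

This paper takes up the study of log-unimodality begun by Hasebe, Ueda and Wang \cite{HUW}.

A probability measure on $\R_+=(0,\infty)$ is \emph{log-unimodal} if its image under the logarithm is unimodal. We call it \emph{symmetric} if it is invariant under $x\mapsto1/x$. By Wintner's theorem \cite{W}, products of independent random variables preserve the class of symmetric log-unimodal laws. Hasebe, Ueda and Wang proved that free positive multiplicative Brownian motion preserves this class too \cite[Theorem 4.2]{HUW}, and they asked whether the class is closed under the free convolution $\boxtimes$ \cite[Problem 4.3]{HUW}. The corresponding questions on the line and on the circle were raised in \cite{HU18,HU} and are not treated here.

There are two basic unimodality theorems for classical L\'evy processes on $\R$. Medgyessy \cite{M} and Wolfe \cite{Wo} showed that a symmetric process is unimodal at all times exactly when its L\'evy measure is unimodal, and Yamazato \cite{Y} showed that selfdecomposable laws are unimodal. For free additive processes started at $0$, the analogues are due to Hasebe and Sakuma \cite{HS} and to Hasebe and Thorbj\o rnsen \cite{HT}. It is also shown in \cite{HS} that bounded jumps imply unimodality at large times.

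We consider a general free positive multiplicative L\'evy process. Its marginal laws are $\mu_t\boxtimes\nu$, where $\nu$ is the initial law and $(\mu_t)$ is a $\boxtimes$-semigroup with L\'evy measure $\Pi$; see Section \ref{sec:levy}. Although the shape of the marginals is measured in the variable $\log x$, the right variable for the jumps turns out to be $(x-1)/(x+1)$. In terms of $x$, the two relevant conditions are the following.
\begin{enumerate}
\item[(U)] $\Pi(dx)=\dfrac{k(x)}{(1+x)^2}\,dx$, where $k(x)=k(1/x)$ and $k$ is non-increasing on $(1,\infty)$.
\item[(S)] $\Pi(dx)=\dfrac{k(x)}{|1-x^2|}\,dx$, where $k$ is non-decreasing on $(0,1)$ and non-increasing on $(1,\infty)$.
\end{enumerate}

Our principal result is Theorem \ref{thm:main}: the law $\mu_t\boxtimes\nu$ is log-unimodal for all $t>0$ and all symmetric log-unimodal $\nu$ \emph{if and only if} (U) holds. No symmetry or moment condition on the semigroup is assumed. The case $\Pi=0$ is \cite[Theorem 4.2]{HUW}. Condition (U) is strictly stronger than the condition for classical symmetric processes, which has $dx/x$ in place of $dx/(1+x)^2$.

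Theorem \ref{thm:yam} is a multiplicative Yamazato theorem. It states that $\mu_t$ is log-unimodal for all $t$ under (S), and for all large $t$ if $\Pi$ has compact support in $\R_+$. Condition (S) covers all free products of Marchenko--Pastur laws on $\R_+$ and their inverses. Finally, Theorem \ref{thm:counter} answers \cite[Problem 4.3]{HUW} in the negative. The log-uniform law on $[e^{-5},e^5]$ has a $\boxtimes$-square that is not log-unimodal, and on any interval $[e^{-\beta},e^\beta]$ the same happens for all high powers.

The method of \cite{HUW} reduces the Brownian case to a classical convolution. When there are jumps, one must instead show that a certain quotient of two harmonic functions is monotone along horizontal lines. Its numerator is a harmonic measure in a domain that depends on $\nu$. We prove this monotonicity in Proposition \ref{prop:comp} by examining the first level at which it could fail.

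Section \ref{sec2} collects the transforms we use. Section \ref{sec3} describes log-unimodality geometrically and gives three estimates for Poisson integrals. Section \ref{sec4} contains the main theorems.

\section{Preliminaries}\label{sec2}

\subsection{Free multiplicative convolution}

For a probability measure $\mu$ on $\R_+$, put
\[
W_\mu(z)=\int_0^\infty\frac{1+xz}{1-xz}\,d\mu(x),\qquad z\in\C\setminus[0,\infty).
\]
This is $1+2\psi_\mu$ in the usual notation. It maps $\C^+$ into $\C^+$, and it maps $(-\infty,0)$ increasingly onto $(-1,1)$. The $\Sigma$-transform is given by
\begin{equation}\label{eq:Sigma}
z\Sigma_\mu(z)=W_\mu^{-1}\Big(\frac{1+z}{1-z}\Big),\qquad z<0,
\end{equation}
and $\Sigma_{\mu\boxtimes\nu}=\Sigma_\mu\Sigma_\nu$ by \cite{BV}. If $\Sigma_{\mu_n}\to\Sigma_\mu$ pointwise, then $W_{\mu_n}\to W_\mu$ on $(-\infty,0)$, and hence $\mu_n\to\mu$ weakly.

By Biane's subordination theorem \cite{B}, there is an analytic self-map $\omega$ of $\C\setminus[0,\infty)$, preserving $\C^+$ and $(-\infty,0)$, such that $W_{\mu\boxtimes\nu}=W_\nu\circ\omega$.

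We use three facts from \cite[Lemmas 3.2 and 3.4, and Section 4]{HUW}. A law $\mu$ is log-unimodal if and only if $x\,d\mu(x)$ is unimodal. Log-unimodality is preserved under weak convergence on $\R_+$. The free convolution of symmetric laws is symmetric.

\subsection{Semigroups and their L\'evy measures}\label{sec:levy}

By \cite{BV}, a law $\mu$ on $\R_+$ is $\boxtimes$-infinitely divisible if and only if $-\log\Sigma_\mu$ extends analytically to $\C\setminus[0,\infty)$ with non-negative imaginary part on $\C^+$. In the variable $w=(1+z)/(1-z)$, this is a Pick function that is analytic and real on $(-1,1)$. Thus the \emph{$\boxtimes$-semigroups} $(\mu_t)_{t\ge0}$ are given by
\[
\Sigma_{\mu_t}(z)=e^{-tR(w)},\qquad
R(w)=\gamma+aw+2\int_{[-1,1]\setminus\{0\}}\frac{\tau^2w}{1-\tau w}\,\Lambda(d\tau),
\]
where $\gamma\in\R$, $a\ge0$ and $\int\tau^2\Lambda(d\tau)<\infty$.

The \emph{L\'evy measure} $\Pi$ is the measure on $[0,\infty]\setminus\{1\}$ whose image under $\tau=(x-1)/(x+1)$ is $\Lambda$. With this normalization, jumps by a factor $x$ at unit rate correspond to $\Pi=\delta_x$. Brownian motion corresponds to $R(w)=w/2$. We say that the \emph{jumps are bounded} if $\Pi$ has compact support in $\R_+$. In that case $R$ is analytic near $[-1,1]$.

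Throughout, $w=u+iv$, the subscripts $u,v$ denote partial derivatives, and $P_y(w)=v/|w-y|^2$. A function of $w$ is \emph{even} if it is even in $u$. Let $\Lambda^*$ be twice the image of $\Lambda$ under $\tau\mapsto1/\tau$. Then
\begin{equation}\label{eq:h}
h(w):=\Im R(w)=av+\int_{|y|\ge1}P_y(w)\,\Lambda^*(dy),\qquad w\in\C^+.
\end{equation}
If $h\equiv0$, then every $\mu_t$ is a point mass and our theorems on semigroups are trivial. So we assume $h>0$.

Condition (U) says that $\Lambda$ is symmetric and unimodal with mode $0$. Equivalently, $\Lambda^*$ is a mixture of the measures $1_{\{|y|>c\}}y^{-2}dy$ with $c\ge1$. Condition (S) says that $|\tau|\Lambda(d\tau)$ is unimodal with mode $0$, which is the classical condition for selfdecomposability. Equivalently, $\Lambda^*$ is a mixture of the measures $1_{\{\pm y>c\}}|y|^{-1}dy$ with $c\ge1$. The mixing measures may be infinite.

We will also use that, for any law $\nu$ on $\R_+$,
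\begin{equation}\label{eq:polar}
\frac{\partial}{\partial\theta}\log h\big(W_\nu(re^{i\theta})\big)\le\cot\theta<\frac1\theta,\qquad r>0,\quad 0<\theta<\pi.
\end{equation}
Indeed, $R\circ W_\nu$ is a Pick function that is real on $(-\infty,0)$. Hence $h(W_\nu(z))/\Im z$ is a constant plus a mixture of the functions $|z-x|^{-2}$ with $x\ge0$, and these are non-increasing in $\arg z$.

\section{Log-unimodal distributions}\label{sec3}

\subsection{The range of $W_\mu$}

A planar set is \emph{horizontally convex} if it meets every horizontal line in a connected, possibly empty, set. A probability measure on $\R$ is unimodal if and only if its Cauchy transform is univalent on $\C^+$ with horizontally convex range \cite[Theorem 6.24]{FHS}. Write $\Omega_\mu=W_\mu(\C^+)$.

\begin{lemma}\label{lem:range}
If $\mu$ is log-unimodal, then $W_\mu$ is univalent on $\C^+$ and $\Omega_\mu$ is horizontally convex. The converse holds if $\mu$ has finite mean.
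\end{lemma}

\begin{proof}
We have $W_\mu(z)=1+2\int(1/z-x)^{-1}x\,d\mu(x)$. If the mean is finite, both directions follow from the quoted theorem, applied to a multiple of $x\,d\mu(x)$. (A mode of this measure must be positive, because $\mu$ is finite.)

For a general log-unimodal $\mu$, let $\mu^{(n)}$ be $\mu$ conditioned on $(0,n]$. Then $W_{\mu^{(n)}}\to W_\mu$ locally uniformly, so $W_\mu$ is univalent by Hurwitz's theorem. Take two points of $\Omega_\mu$ at the same height. Two small congruent discs around them lie in $\Omega_{\mu^{(n)}}$ for large $n$, and hence so does their convex hull. By Carath\'eodory's kernel theorem, the segment between the two points lies in $\Omega_\mu$.
\end{proof}

For a log-unimodal $\nu$ we can therefore define the harmonic function
\[
\theta_\nu(w)=\arg W_\nu^{-1}(w)\in(0,\pi),\qquad w\in\Omega_\nu.
\]
We also put $F_\nu(s)=W_\nu(e^s)$ for $0<\Im s\le\pi$. Then $(\theta_\nu)_u=\Im(1/F_\nu'(s))$ at $w=F_\nu(s)$.

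\begin{example}\label{ex:basic}
\begin{enumerate}[(1)]
\item For $\nu=\delta_1$ we have $F_\nu(s)=-\coth(s/2)$ and $\Omega_\nu=\C^+$. We write
\[
\Theta(w):=\theta_{\delta_1}(w)=\arg\frac{w-1}{w+1}=\int_{-1}^1P_y(w)\,dy.
\]
Since $\Theta_u=-4uv/|w^2-1|^2$ and $\sin\Theta=2v/|w^2-1|$, we get
\begin{equation}\label{eq:Theta}
-\frac{\Theta_u}{\Theta}=\frac{2u}{|w^2-1|}\cdot\frac{\sin\Theta}{\Theta}.
\end{equation}
\item Let $\chi_\beta$ be the law of $e^X$, where $X$ is uniform on $[-\beta,\beta]$. Then
\[
F_{\chi_\beta}(s)=\frac1\beta\log\frac{\sinh((s-\beta)/2)}{\sinh((s+\beta)/2)},\qquad
F_{\chi_\beta}'(s)=\frac{\beta^{-1}\sinh\beta}{\cosh s-\cosh\beta}.
\]
The range $\Omega_{\chi_\beta}$ is the strip $0<v<\pi/\beta$, and the inverse of $F_{\chi_\beta}$ is
\begin{equation}\label{eq:L}
L(w)=\log\frac{\sinh(\beta(w-1)/2)}{\sinh(\beta(w+1)/2)},\qquad
L'(w)=\frac{\beta\sinh\beta}{\cosh\beta w-\cosh\beta}.
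\end{equation}
The function $\theta_{\chi_\beta}=\Im L$ has boundary value $\pi$ on $(-1,1)$, and $0$ on the part of the boundary outside $[-1,1]$.
\end{enumerate}
\end{example}

For a smooth even function $f$, put $\cD f=f_u/u$, extended by $\cD f=f_{uu}$ at $u=0$. Then $\cD f$ is smooth, and $\cD$ obeys the product and chain rules. For any law $\nu$ on $\R_+$, put
\[
q_\nu(u)=-\frac{d}{du}\log\big(-W_\nu^{-1}(u)\big),\qquad -1<u<1.
\]

\begin{lemma}\label{lem:sym}
Let $\nu$ be symmetric and log-unimodal, with compact support in $\R_+$. Then $\theta_\nu$ is even, $\cD\theta_\nu<0$ on $\Omega_\nu$, and $q_\nu$ is increasing on $[0,1)$.
\end{lemma}

\begin{proof}
The law $\nu$ is a mixture of the laws $\chi_\beta$, $\beta\ge0$, where $\chi_0=\delta_1$. So $F=F_\nu$ satisfies $F(-\bar s)=-\overline{F(s)}$ and
\[
F'(s)=\int\frac{n(d\beta)}{\cosh s-\cosh\beta}
\]
for a non-zero finite measure $n$. In particular $\theta_\nu$ is even.

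Write $s=x+i\theta$. By univalence, $u=\Re F(s)$ vanishes only for $x=0$. Since $F'(i\theta)<0$, the quotient $u/x$ extends to a continuous negative function. Now
\[
(\theta_\nu)_u=\frac{\sinh x\,\sin\theta}{|F'(s)|^2}\int\frac{n(d\beta)}{|\cosh s-\cosh\beta|^2}
\]
gives $\cD\theta_\nu<0$. Finally, $1/q_\nu(u)=\int(\cosh x+\cosh\beta)^{-1}n(d\beta)$ for $u=F(x+i\pi)$, and $|x|$ increases with $|u|$.
\end{proof}

\subsection{Estimates for Poisson integrals}

In this subsection $h$ is given by \eqref{eq:h} and $\rho=|w|^2$.

\begin{lemma}\label{lem:U}
Assume (U). Then for every $v>0$ the functions
\[
u^2h\qquad\text{and}\qquad\Big(\cosh\frac{\pi u}{v}+\cosh\frac\pi v\Big)h
\]
are non-decreasing in $u>0$.
\end{lemma}

\begin{proof}
The claim is clear for $h=v$ and is preserved by mixtures. So let $h=\int_{|y|>c}P_y\,y^{-2}dy$ with $c\ge1$. Put $N(y)=|w^2-y^2|^2=y^4+2(v^2-u^2)y^2+\rho^2$. Then
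\begin{equation}\label{eq:hu}
h=2v\int_c^\infty\frac{y^2+\rho}{y^2N(y)}\,dy,\qquad
h_u=-4uv\int_c^\infty\Big(\frac{y}{N(y)}\Big)'\frac{dy}{y^2}.
\end{equation}

\noindent{\bf Step 1.} We show that $\rho h$ is non-decreasing in $u>0$. After an inversion this is essentially \cite[Lemma 4.5]{HS}; here is a short proof. Integration by parts gives $(\rho h)_u=4uvE(c)$, where
\[
E(c)=\frac{\rho}{cN(c)}+\int_c^\infty\frac{y^2-\rho}{y^2N(y)}\,dy,\qquad
E'(c)=-\frac{N(c)+4\rho(c^2+v^2-u^2)}{N(c)^2}.
\]
The last numerator increases with $c>0$. So $E'$ changes sign at most once, and only from $+$ to $-$. We have $E(\infty)=0$. The substitution $y\mapsto\rho/y$ shows that $\int_0^\infty y^2N^{-1}dy=\rho\int_0^\infty N^{-1}dy$, whence
\[
E(0+)=\int_0^\infty\frac{y^2+2(v^2-u^2)+\rho}{\rho N(y)}\,dy=\frac{4v^2}{\rho}\int_0^\infty\frac{dy}{N(y)}>0.
\]
Thus $E\ge0$. Since $u^2/\rho$ increases, so does $u^2h$.

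\medskip
\noindent{\bf Step 2.} We turn to the second function. Suppose first that $u^2+v^2/3\le1$. The expression $yN'-N=3y^4+2(v^2-u^2)y^2-\rho^2$ is convex in $y^2$ and negative at $0$. It equals $4u^2v^2/3$ at $y^2=u^2+v^2/3$. Hence it is non-negative for $y\ge1$, and \eqref{eq:hu} gives $h_u\ge0$. This suffices.

Otherwise put $x=\pi u/v$ and $b=\pi^2/3$, so that $\pi/v\le\sqrt{x^2+b}$. Step 1 gives $-h_u/h\le 2u/\rho$. It is therefore enough to prove
\[
(\pi^2+x^2)\frac{\sinh x}{x}-2\cosh x-2\cosh\sqrt{x^2+b}\ge0.
\]
The left side is $\sum_{n\ge0}d_nx^{2n}/(2n)!$, where
\[
d_n=\frac{\pi^2}{2n+1}+2n-2-2e_n,\qquad
e_n=\sum_{j\ge0}\frac{b^j}{j!}\prod_{i=1}^j\frac1{4n+4i-2}\le\exp\frac{b}{4n+2}.
\]
We have $d_0=\pi^2-2-2\cosh(\pi/\sqrt3)>1$. The bound on $e_n$ gives $d_1>-1/5$ and $d_n>1$ for $n\ge2$. So the sum is at least $1-x^2/10+x^4/24>0$.
\end{proof}

The next two lemmas concern $\Theta/h$. As in \cite{HT}, we use a second-order inequality in a central region and monotonicity outside it. The first lemma needs no assumption on $\Pi$.

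\begin{lemma}\label{lem:in}
If $u^2<1+v^2$ and $(\Theta/h)_u=0$ at $w$, then $(\Theta/h)_{uu}<0$ at $w$.
\end{lemma}

\begin{proof}
By reflection we may assume $u\ge0$. Parametrize $y\in\R$ by $u-y=v\tan(\varphi/2)$ with $|\varphi|<\pi$. The interval $[-1,1]$ corresponds to an interval $[A,B]$, and our assumptions say that $0\le A+B<\pi$. For real $b_0,b_1$, let $\mathcal L=-v^2\partial_u^2-b_1v\partial_u-b_0$. At the point $w$ we have
\[
\mathcal LP_y=T(\varphi)P_y,\qquad \mathcal Lv=T(\pi)v,\qquad
T(\varphi)=\cos2\varphi+\cos\varphi+b_1\sin\varphi-b_0,
\]
and $P_y|dy|=|d\varphi|/2$. We will choose $b_0,b_1$ so that
\begin{equation}\label{eq:T}
T\le0\ \text{ on }[-\pi,\pi]\setminus(A,B),\qquad\int_A^BT\,d\varphi>0.
\end{equation}
Then $\mathcal L\Theta>0\ge\mathcal Lh$ at $w$. With $\lambda=\Theta(w)/h(w)$, the function $Y=\Theta-\lambda h$ satisfies $Y=Y_u=0$ at $w$. Hence $-v^2Y_{uu}=\mathcal LY>0$, which proves the lemma.

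If $A\le-\pi/3$, then $B\ge\pi/3$, and we take $b_0=b_1=0$. Here $T=(2\cos\varphi-1)(1+\cos\varphi)$ has the primitive $\sin\varphi\,(1+\cos\varphi)$, and \eqref{eq:T} follows.

Now let $A>-\pi/3$. For $|A|\le B'\le B$, put $m=(A+B')/2$, $l=(B'-A)/2$, $C=\cos m>0$ and $d=\cos l+1/(2C)$. The function
\[
T(\varphi)=2\big[\cos(\varphi-m)-\cos l\big]\big[\cos(\varphi+m)+d\big]
\]
has the required form, with $b_1=2(d+\cos l)\sin m$ and $b_0=2d\cos l-\cos2m$. If $d\ge1$ for $B'=B$, then \eqref{eq:T} is evident. This includes the case $A\ge0$, where $d\ge C+1/(2C)>1$.

In the remaining case, $-\pi/3<A<0$ and $d<1$ for $B'=B$. Since $d>1$ for $B'=|A|$, we can choose $B'\in(|A|,B)$ with $d=1$. Then $T\le0$ outside $(A,B')$, and $b_1=(4-1/C)\sin m>0$. Moreover,
\[
\frac{b_0}{b_1}=\sqrt{\frac{1-C}{1+C}}\cdot\frac{2C^2+2C-1}{4C-1}\le\frac{9C}8\sqrt{\frac{1-C}{1+C}}<\frac9{8\pi}.
\]
Here we used $20C^2-25C+8>0$, $10C^2(1-C)<1+C$ and $\pi^2<10$. Consequently
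\[
\int_A^BT\ge\int_A^\pi T=(b_1-\sin A)(1+\cos A)-b_0(\pi-A)>\frac32b_1-\frac{9b_1}{8\pi}\cdot\frac{4\pi}3=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:out}
Assume (S). If $u^2\ge1+v^2$, then $u\,(\Theta/h)_u<0$.
\end{lemma}

\begin{proof}
We may assume $u>0$. Put $r=-\Theta_u/\Theta>0$. We must show that $h_u+rh>0$. This is clear for $h=v$. By linearity it remains to treat $h=P_y$ with $y\le-1$, and $h=\int_c^\infty P_y\,dy/y$ with $c\ge1$.

We have $-(P_y)_u/P_y=g(u-y)$, where $g(x)=2x/(x^2+v^2)$. For $0<x<x'$, the inequality $g(x)>g(x')$ holds exactly when $xx'>v^2$. Since $(u-1)(u+1)\ge v^2$, all values of $g$ on $(u-1,u+1)$ exceed all its values on $[u+1,\infty)$. The number $r$ is an average of the former. This settles the case $h=P_y$, $y\le-1$.

Now let $h=\int_c^\infty P_y\,dy/y$, and write $c=u+v\cot\delta$ with $0<\delta<\pi$. Then $h\le\delta/c$, and
\[
(\rho h)_u=2v\int_{-\infty}^{u-c}\frac{v^2-ux}{(x^2+v^2)^2}\,dx=\delta-\sin\delta\cos\delta+\frac uv\sin^2\delta.
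\]
We claim that $(\rho h)_u\ge h$. Note that $u\ge\max(1,v)$. If $\delta\ge\pi/4$, then $(\rho h)_u\ge\delta\ge h$. If $\delta<\pi/4$, then $\delta\le\sin\delta\,(\sin\delta+\cos\delta)$ and $c\ge v(1+\cot\delta)$. Hence $h\le v^{-1}\sin^2\delta\le(\rho h)_u$, and the claim follows.

In our region $2uv\le|w^2-1|<\rho$ and $\Theta<\pi/2$. The first inequality gives $\sin\Theta\le1/u$, so $u\Theta^2\le\pi^2/4<3$. The second, with \eqref{eq:Theta}, gives $\rho r>2u(1-\Theta^2/6)$. Therefore
\[
\rho(h_u+rh)>(\rho h)_u-\frac{u\Theta^2}{3}h>0.\qedhere
\]
\end{proof}

\section{Main results}\label{sec4}

We first identify the range of $W_{\mu_t\boxtimes\nu}$. The argument is the standard inversion argument for subordination functions; compare \cite{BB,Z}.

\begin{lemma}\label{lem:crit}
Let $\nu$ be log-unimodal and $t>0$. Then $W_{\mu_t\boxtimes\nu}$ is univalent on $\C^+$, with range
\[
\{w\in\Omega_\nu:\theta_\nu(w)/h(w)>t\}.
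\]
If $\mu_t\boxtimes\nu$ is log-unimodal, this set is horizontally convex. The converse holds if the jumps are bounded and $\nu$ has compact support in $\R_+$.
\end{lemma}

\begin{proof}
Write $W_{\mu_t\boxtimes\nu}=W_\nu\circ\omega$, and put $H(z)=z\exp(-tR(W_\nu(z)))$. By \eqref{eq:Sigma}, $H$ and $\omega$ are mutually inverse on $(-\infty,0)$. Analytic continuation shows that $\omega$ is injective and that
\[
\arg\omega(z)-th\big(W_\nu(\omega(z))\big)=\arg z,\qquad z\in\C^+.
\]
Thus $\omega(\C^+)$ lies in $V=\{z\in\C^+:\arg z>th(W_\nu(z))\}$.

By \eqref{eq:polar}, $V$ meets each semicircle $|z|=r$ in an arc ending on the negative axis. So the union of $V$, its mirror image in $\R$, and $(-\infty,0)$ is a domain. As $H(V)\subset\C^+$, the identity $\omega\circ H=\mathrm{id}$ extends to this domain. Hence $\omega(\C^+)=V$, which proves the first assertion.

The rest follows from Lemma \ref{lem:range}. Under the additional assumptions the mean $1/\Sigma_{\mu_t\boxtimes\nu}(0-)$ is finite.
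\end{proof}

The following comparison is the key step.

\begin{proposition}\label{prop:comp}
Assume (U) and that the jumps are bounded. Let $\nu$ be symmetric and log-unimodal, with compact support in $\R_+$. Then $(\theta_\nu/h)_u\le0$ at all points of $\Omega_\nu$ with $u>0$.
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,\pi)$, and put
\[
K=\{w\in\Omega_\nu:\theta_\nu\ge\varepsilon\},\qquad Q=(\theta_\nu-\varepsilon)/h.
\]
It suffices to show that $\cD Q<0$ on $K$, since we can then let $\varepsilon\to0$. Suppose that this fails.

\medskip
\noindent{\bf Step 1.} We find a lowest level of $Q$ at which it fails. The map $W_\nu$ is a homeomorphism from the compact sector $\{\varepsilon\le\arg z\le\pi\}\cup\{0,\infty\}$ onto $K\cup[-1,1]$. As $w\in K$ tends to a point of $(-1,1)$, we have $\theta_\nu\to\pi$ and $h\to0$, so $Q\to\infty$.

Next, $W_\nu$ is analytic at $0$, with $W_\nu(0)=1$ and $W_\nu'(0)>0$. Hence, for $w\in K$ near $1$,
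\[
(\theta_\nu)_u=-\frac{v}{|w-1|^2}+O(v),\qquad h_u=O(v).
\]
By evenness and the identity $h\,\cD Q=\cD\theta_\nu-Q\,\cD h$, the set $\{w\in K:Q\le M,\ \cD Q\ge0\}$ stays away from $\pm1$ for each finite $M$. It is therefore compact.

So $Q$ attains its minimum $\lambda$ over $\{w\in K:\cD Q\ge0\}$ at a point $w_1=u_1+iv_1$ with $u_1\ge0$. Lemma \ref{lem:sym} gives $\lambda>0$. By construction,
\begin{equation}\label{eq:first}
\cD Q<0\quad\text{wherever }0\le Q<\lambda.
\end{equation}

\noindent{\bf Step 2.} We describe this level set. Consider the even harmonic function
\[
Y=\theta_\nu-\varepsilon-\lambda h=(Q-\lambda)h.
\]
In the coordinates $w=W_\nu(re^{i\theta})$, it is negative for $\theta\le\varepsilon$ and tends to $\pi-\varepsilon$ as $\theta\to\pi$. At its zeros, \eqref{eq:polar} gives $\partial_\theta Y>1-\lambda h/\theta=\varepsilon/\theta$. So there is exactly one zero for each $r$. It follows that $\Gamma=\{Y=0\}$ is an analytic arc from $1$ to $-1$, on which $\nabla Y\ne0$. It meets the imaginary axis once, and together with $[-1,1]$ it bounds the Jordan domain $G=\{Y>0\}$.

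By \eqref{eq:first} and continuity, $\cD Y=h\,\cD Q\le0$ on $\Gamma$, with equality at $w_1$. The vector $(-Y_v,Y_u)$ is tangent to $\Gamma$. Hence $v$ is monotone along the right half of $\Gamma$, and strictly so by analyticity. Thus
\[
G=\{w:0<v<v^*,\ |u|<b(v)\}
\]
for some $v^*$ and a positive continuous function $b$.

At $w_1$ we have $Y_u=0$ and $Y_v\neq0$, so $\Gamma$ is locally a graph $v=v_1+g(u)$ with $g(u_1)=g'(u_1)=0$. If $u_1>0$, then $g$ is monotone. If $u_1=0$, then $g$ is even, and $g''(0)=0$ because $Y_{uu}(w_1)=0$. Consequently
\begin{equation}\label{eq:contact}
g(u)=O(|u-u_1|^j),\qquad j=3\ \text{ if }u_1>0,\qquad j=4\ \text{ if }u_1=0.
\end{equation}

\noindent{\bf Step 3.} We cut $G$ at height $v_1$ and choose a comparison function $p$.

\emph{Case I: $Y_v(w_1)>0$.} This forces $u_1>0$. Let $D=G\cap\{v>v_1\}$ and $p=(v-v_1)/|w-iv_1|^2$.

\emph{Case II: $Y_v(w_1)<0$.} Let $D=G\cap\{v<v_1\}$ and $p=(1-\varepsilon/\pi)\theta_{\chi_\beta}$ with $\beta=\pi/v_1$. If $u_1=0$, then $D=G$.

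In both cases $p$ is positive, even and harmonic on $D$. It is also harmonic near $w_1$, where it vanishes on the line $v=v_1$. On that line, $1/|p_v|$ equals $u^2$ in Case I. By \eqref{eq:L}, it is a positive multiple of $\cosh(\pi u/v_1)+\cosh(\pi/v_1)$ in Case II. From now on, $\lim$ denotes the limit as $w\to w_1$ vertically inside $D$. Lemma \ref{lem:U} gives
\begin{equation}\label{eq:ph}
\lim\cD\log(p/h)\le0.
\end{equation}

\noindent{\bf Step 4.} We prove that
\begin{equation}\label{eq:Yp}
\lim\cD\log(Y/p)<0.
\end{equation}
The Jordan domain $D$ is symmetric about the imaginary axis. Let $\Phi$ map it onto $\C^+$, conformally in Case I and anticonformally in Case II. We require that $\Phi$ commute with reflection in the imaginary axis and that $\Phi(iv_1)=0$. The map extends to a homeomorphism of the closures in the Riemann sphere. It sends the segment $[-u_1,u_1]+iv_1$ onto $[-\xi_1,\xi_1]$, where $\xi_1=\Phi(w_1)\ge0$.

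By \eqref{eq:contact}, $\partial D$ is a $C^2$ curve near $w_1$, with horizontal tangent at $w_1$. Near a Dini-smooth boundary arc, a conformal map has a continuous non-vanishing derivative up to the boundary \cite[Theorem 3.9]{P}. So $\Phi$ is $C^1$ near $w_1$, with $\Phi_u(w_1)>0$. If $u_1=0$, the boundary is analytic there and $\Phi$ extends smoothly across it.

For $f\in\{Y,p\}$, the Poisson representation reads
\[
f\big(\Phi^{-1}(\xi+i\eta)\big)=\eta\,\kappa_f(\xi,\eta),\qquad
\kappa_f(\xi,\eta)=\int_\R\frac{m_f(dy)}{(\xi-y)^2+\eta^2}.
\]
The measure $m_f$ is even and positive. Its density is $1/\pi$ times the boundary value of $f\circ\Phi^{-1}$. The only possible singular part is an atom of $m_p$ at $0$ in Case I.

Near $w_1$, the function $Y$ vanishes on $\Gamma$ and $p$ vanishes on $v=v_1$. By \eqref{eq:contact}, both densities are therefore $O(|y-\xi_1|^j)$ near $\xi_1$. Also, $\Phi(w)\to\xi_1$ non-tangentially. By dominated convergence, we may pass to the limit under the integral sign in $\kappa_f$ and in its first derivatives. If $u_1=0$, we may do so in its second derivatives as well. In particular $\partial_\eta\kappa_f\to0$.

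At $\eta=0$, the even part in $y$ of the kernel is $J(\xi,y)=(\xi^2+y^2)/(\xi^2-y^2)^2$. The derivative of $\log J$ with respect to $\xi^2$, at $\xi=\xi_1$, is $-e(y)$, where
\[
e(y)=\frac{2}{\xi_1^2-y^2}-\frac1{\xi_1^2+y^2}.
\]
For a measure $m$, let $\langle m\rangle$ be the average of $e$ with respect to $J(\xi_1,y)\,m(dy)$. Since $Y/p=(\kappa_Y/\kappa_p)\circ\Phi$, the chain rule gives
\[
\lim\cD\log(Y/p)=C\big(\langle m_p\rangle-\langle m_Y\rangle\big).
\]
Here $C=2\xi_1\Phi_u(w_1)/u_1$ if $u_1>0$, and $C=2\Phi_u(w_1)^2$ if $u_1=0$. In either case $C>0$.

On $|y|<\xi_1$ we have $e(y)\ge e(0)>0$. On $|y|>\xi_1$, the function $e$ is negative and strictly increasing in $|y|$.

In Case I, $m_Y$ is carried by $|y|<\xi_1$. The measure $m_p$ is carried by $\{0\}\cup\{|y|>\xi_1\}$ and charges the latter set. Hence $\langle m_p\rangle<e(0)\le\langle m_Y\rangle$.

In Case II, put $\xi_2=\Phi(1)>\xi_1$. Both $Y$ and $p$ equal $\pi-\varepsilon$ on $(-1,1)$, so $m_Y$ and $m_p$ have the same restriction $m_0\neq0$ to $|y|>\xi_2$. The rest of $m_Y$ is carried by $|y|<\xi_1$. The rest of $m_p$ is non-zero and is carried by $\xi_1<|y|<\xi_2$. Hence $\langle m_p\rangle<\langle m_0\rangle\le\langle m_Y\rangle$. This proves \eqref{eq:Yp}.

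\medskip
\noindent{\bf Step 5.} Adding \eqref{eq:ph} and \eqref{eq:Yp}, we obtain
\[
\lim\frac{\cD Q}{Q-\lambda}<0.
\]
The numerator and denominator are smooth near $w_1$ and vanish there, and $Q_v(w_1)\ne0$. So the vertical limit from the other side of $\Gamma$ is the same. On that side $0<Q<\lambda$ near $w_1$, and hence $\cD Q>0$ there. This contradicts \eqref{eq:first}.
\end{proof}

\begin{theorem}\label{thm:main}
For an arbitrary $\boxtimes$-semigroup $(\mu_t)$ on $\R_+$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\mu_t\boxtimes\nu$ is log-unimodal for all $t>0$ and all symmetric log-unimodal laws $\nu$.
\item $\mu_t\boxtimes\nu$ is log-unimodal for all $t>0$ and all $\nu=m\delta_1+(1-m)\chi_\beta$ with $0<m<1$ and $\beta>0$.
\item The L\'evy measure satisfies (U).
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (3). Suppose first that the jumps are bounded and that $\nu$ has compact support in $\R_+$. The horizontal sections of $\Omega_\nu$ are symmetric intervals. By Proposition \ref{prop:comp}, the even function $\theta_\nu/h$ is non-increasing in $|u|$ on each of them. So $\mu_t\boxtimes\nu$ is log-unimodal by Lemma \ref{lem:crit}.

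In general, restrict $\Pi$ to $[1/n,n]$ and condition $\nu$ on $[1/n,n]$. The hypotheses are preserved, and the $\Sigma$-transforms converge pointwise as $n\to\infty$. Weak closure gives (1).

Clearly (1) implies (2). Assume (2). By Lemma \ref{lem:crit}, for each of these $\nu$ the function $\theta_\nu/h$ is quasi-concave on horizontal sections of $\Omega_\nu$. That is, its superlevel sets there are intervals.

\medskip
\noindent{\bf Step 1.} We show that $h$ is even. Fix $\beta$, and write $F_m=F_\nu=(1-m)F_0-m\coth(s/2)$, where $F_0=F_{\chi_\beta}$. The function $F_0$ extends analytically across $(-\beta,\beta)$, and on this interval
\[
F_0(x)=\frac{i\pi}\beta+\frac1\beta\log\frac{\sinh((\beta-x)/2)}{\sinh((\beta+x)/2)}.
\]
Its derivative is real, negative and even there. Fix $x\in(-\beta,0)$, and take $m$ so small that $F_m'(x)\ne0$. Note that $\Re F_m(x)>0$.

Let $w=F_m(x+i\theta)$ with $\theta\downarrow0$. The value of $\theta_\nu/h$ at $w$ tends to $0$. Because $\nu$ has an atom at $1$, the range $\Omega_\nu$ contains the whole positive imaginary axis. So the value of $\theta_\nu/h$ at $i\Im w$ has a positive limit. Quasi-concavity now forces $(\theta_\nu/h)_u(w)\le0$ for small $\theta$, that is,
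\[
\frac1\theta\,\Im\frac1{F_m'(x+i\theta)}\le\frac{h_u}{h}(w).
\]
In the limit, $(1/F_m')'(x)\le(h_u/h)(F_m(x))$. Letting $m\to0$ and then $x\uparrow0$, we find $h_u(i\pi/\beta)\ge0$.

Starting from $x\in(0,\beta)$ gives the opposite inequality. So $h_u=0$ on the positive imaginary axis. The harmonic function $h(w)-h(-\bar w)$ vanishes there together with its gradient, and is therefore zero. Thus $h$ is even and $\Lambda^*$ is symmetric.

\medskip
\noindent{\bf Step 2.} Now fix $m$ and let $\beta\to\infty$. Then $W_\nu\to mW_{\delta_1}$ locally uniformly on $\C^+$. The limit is an automorphism of $\C^+$. So every compact subset of $\C^+$ eventually lies in $\Omega_\nu$, and
\[
\theta_\nu(w)\to\Theta(w/m)=\int_{-m}^mP_y(w)\,dy.
\]
Quasi-concavity survives pointwise limits. Dividing by $2m$ and letting $m\to0$, we see that $P_0/h$ is quasi-concave on horizontal lines. It is also even. Hence $|w|^2h$, and therefore $u^2h$, is non-decreasing in $u>0$.

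As $v\downarrow0$, the measures $\pi^{-1}u^2h(u+iv)\,du$ converge vaguely on $(0,\infty)$ to $u^2\Lambda^*(du)$. So this measure has a non-decreasing density, which vanishes on $(0,1)$. With Step 1, this is (U).
\end{proof}

For processes started at $1$, symmetry can be dropped.

\begin{theorem}\label{thm:yam}
Let $(\mu_t)$ be a $\boxtimes$-semigroup on $\R_+$.
\begin{enumerate}[(1)]
\item If (S) holds, then $\mu_t$ is log-unimodal for every $t>0$.
\item If the jumps are bounded, then $\mu_t$ is log-unimodal for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Restricting $\Pi$ to $[1/n,n]$ preserves (S). By weak closure, we may assume in both parts that the jumps are bounded. Suppose that $\mu_t$ is not log-unimodal. By Lemma \ref{lem:crit} with $\nu=\delta_1$, there is a horizontal segment with endpoints in $\{\Theta/h>t\}$ on which $\Theta/h$ attains its minimum at an interior point $w$. Lemma \ref{lem:in} shows that
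\begin{equation}\label{eq:bad}
u^2\ge1+v^2\qquad\text{and}\qquad\Theta_u/\Theta=h_u/h\quad\text{at }w.
\end{equation}
Under (S) this contradicts Lemma \ref{lem:out}, which proves (1).

For (2), let $V_\delta$ be the convex set of points in $\C^+$ at distance less than $\delta$ from $[-1,1]$. The function $R$ is analytic near $[-1,1]$, and $R'>0$ on this interval. So $h_u/h$ is bounded on $V_\delta$ for small $\delta$. A point of $V_\delta$ with $u^2\ge1+v^2$ lies within $\delta$ of $\pm1$ and has $\Theta<\pi/2$. By \eqref{eq:Theta}, $|\Theta_u/\Theta|$ is uniformly large at such points when $\delta$ is small. We can therefore fix $\delta$ so that no point of $V_\delta$ satisfies \eqref{eq:bad}.

By \eqref{eq:h}, $h\ge cv/(1+|w|^2)$ for some $c>0$. Outside $V_\delta$ we have $\Theta\le Cv/(1+|w|^2)$ for some $C$. For $t>C/c$, the set $\{\Theta/h>t\}$ lies in $V_\delta$. Then so does the whole segment, a contradiction.
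\end{proof}

\begin{example}
\begin{enumerate}[(1)]
\item (Marchenko--Pastur laws) Let $\pi_c$ be the Marchenko--Pastur law with mean $1$ and ratio $c\in(0,1]$. Its $S$-transform is $1/(1+cz)$, so $R(w)=\log(1+c(w-1)/2)$. Thus $\Lambda^*$ is Lebesgue measure on $(-\infty,1-2/c)$. Passing to the law $\pi_c^{-1}$ of the inverse reflects $\Lambda^*$. By Theorem \ref{thm:yam}, every product
\[
\pi_{c_1}\boxtimes\cdots\boxtimes\pi_{c_k}\boxtimes\pi_{d_1}^{-1}\boxtimes\cdots\boxtimes\pi_{d_l}^{-1},\qquad c_i,d_j\in(0,1],
\]
is log-unimodal. By Theorem \ref{thm:main}, $\pi_c\boxtimes\pi_c^{-1}\boxtimes\nu$ is log-unimodal for every symmetric log-unimodal $\nu$.
\item (Log-uniform jumps) If $\Pi=\chi_\beta$, then the function $k$ in (U) is a multiple of $(1+x)^2/x$ on $(1,e^\beta)$, and this increases. So the free process does not preserve symmetric log-unimodality. The classical process with the same L\'evy measure does, by the theorems of Medgyessy and Wintner.
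\end{enumerate}
\end{example}

We close with an explicit answer to \cite[Problem 4.3]{HUW}. It also shows that Theorem \ref{thm:yam} (2) does not extend to powers of general compactly supported laws.

\begin{theorem}\label{thm:counter}
Let $\beta>0$, $y=\beta/2$ and $n\ge2$. If
\[
\frac{y^3\cosh y}{\sinh^3y}<1-\frac1n,
\]
then $\chi_\beta^{\boxtimes n}$ is not log-unimodal. In particular, $\chi_5\boxtimes\chi_5$ is not log-unimodal, and for each $\beta>0$ the law $\chi_\beta^{\boxtimes n}$ fails to be log-unimodal for all large $n$.
\end{theorem}

\begin{proof}
The law $\mu=\chi_\beta^{\boxtimes n}$ is symmetric and has compact support in $\R_+$. By \eqref{eq:Sigma} and \eqref{eq:L},
\[
q_\mu(u)=nq_{\chi_\beta}(u)-(n-1)q_{\delta_1}(u)=\frac{n\beta\sinh\beta}{\cosh\beta-\cosh\beta u}-\frac{2(n-1)}{1-u^2}.
\]
The coefficient of $u^2$ in this even function is $2ny^3\cosh y/\sinh^3y-2(n-1)$, which is negative by assumption. So $q_\mu$ decreases just to the right of $0$. By Lemma \ref{lem:sym}, $\mu$ is not log-unimodal.

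The quantity $y^3\cosh y/\sinh^3y$ is less than $0.44$ at $y=5/2$. It is less than $1$ for all $y>0$, by Lazarevi\'c's inequality $\cosh y<(\sinh y/y)^3$.
\end{proof}

\begin{problem}
Which individual laws $\mu$, not necessarily infinitely divisible, make $\mu\boxtimes\nu$ log-unimodal for every symmetric log-unimodal $\nu$?
\end{problem}

\end{document}
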